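# Almost Perfect Balance: The Optimal Power Imbalance of Weighted Voting under Random Stakes

Claude

*Autonomous unpublished manuscript*

**Abstract.** No weighted voting rule makes Banzhaf power proportional to stake on every stake profile. We determine how close the best rule comes on a typical profile. Suppose that $n$ stakes are drawn independently from a fixed density with finite variance and finite entropy, such as any Gamma distribution. We prove that, with probability tending to one, the least $\ell_1$ distance between the stake shares and the normalized Banzhaf index of a weighted voting game is $\Theta(n2^{-n})$. This order is attained at the majority quota, by weights that differ from the stakes by a vanishing fraction of the total. For Gamma stakes, no other fixed quota attains it. Heavy tails change the answer: for Pareto stakes of index below $2$, with probability bounded away from zero, every weighted voting game is at distance $\Omega(n^{-1/2})$. Our weights solve an explicit convex program of exponential size; we do not give an efficient algorithm.

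## 1 Introduction

This paper concerns the accuracy with which a voting rule can turn ownership into influence. The question arises in Proof-of-Stake blockchains, shareholder meetings and councils of states. In each case a voter's influence is meant to match a prescribed share, and the designer controls only the voting weights and the quota.

**Context: power imbalances in stake-weighted governance.** Zhang, Schneider, Wang and Grossi [21] study this question for on-chain treasuries. They allow a rule to compute weights from stakes, and show that no such rule always gives voters Banzhaf power proportional to their stakes. They then model stakes as independent Gamma variables and analyze the rule used in practice, whose weights equal the stakes.

**Problem: how much imbalance is unavoidable?** The impossibility result covers general weights but rests on extreme profiles. The probabilistic analysis covers typical profiles but only one choice of weights. Neither tells a designer what the best rule achieves on a typical profile. This is the average-case form of the inverse Banzhaf problem [1, 14]. To our knowledge, not even a superpolynomially small upper bound was known for it.

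**Contribution and plan of the paper.** We answer the question up to a constant factor, for a single yes/no decision and independent stakes from a density with finite variance and finite entropy. Section 2 gives the definitions. Section 3 proves that the least imbalance is $\Theta(n2^{-n})$ with probability tending to one (Theorem 1). The lower bound uses only the number of weighted games. The upper bound therefore says that their power vectors approximate typical stakes as well, up to a constant, as any set of points of that size could. Section 4 gives lower bounds for other quotas under Gamma stakes, for rules that are not weighted, and for Pareto stakes of index below $2$.

## 2 Preliminaries

### 2.1 Weighted Quota Rules

There are $n$ voters with a *stake profile* $s\in(0,\infty)^n$. A *vote profile* is a vector $v\in\{-1,1\}^n$. We write $\mathbb E_v$ and $\mathbb P_v$ when $v$ is uniformly random, and $\|\cdot\|$ for the Euclidean norm. For a nonzero vector $y\ge0$, let $\bar y=y/\|y\|_1$. The triangle inequality gives
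$$\|\bar y-\bar z\|_1\le 2\|y-z\|_1/\|z\|_1. \tag{1}$$

A *simple game* is a monotone nonconstant function $g:\{-1,1\}^n\to\{-1,1\}$. It is *weighted*, with weights $w\ge0$ and quota $\theta\in(0,1]$, if it accepts exactly when the supporters hold at least a fraction $\theta$ of the weight:
$$g(v)=1\iff\langle w,v\rangle\ge(2\theta-1)\|w\|_1.$$
A *weighted quota rule* consists of a quota and a map from stake profiles to weights.

### 2.2 Voting Power

**Definition (Banzhaf index).** The Banzhaf index $\mathsf B_i(g)$ is the probability that changing $v_i$ changes $g(v)$. By monotonicity, $\mathsf B(g)=\mathbb E_v[v\,g(v)]$. The normalized index is $\beta(g)=\mathsf B(g)/\|\mathsf B(g)\|_1$.

**Definition (Imbalance).** The *power-stake ratio* of voter $i$ is $\beta_i(g)/\bar s_i$. The *imbalance* of $g$ at $s$ is
$$\|\beta(g)-\bar s\|_1=\sum_i\bar s_i\left|\frac{\beta_i(g)}{\bar s_i}-1\right|.$$
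Let $\mathrm{Opt}_\theta(s)$ be its minimum over weighted games with quota $\theta$, and let $\mathrm{Opt}(s)=\min_\theta\mathrm{Opt}_\theta(s)$.

### 2.3 Conventions and Standard Facts

Throughout, $n$ is sufficiently large, and *whp* means with probability tending to one. The positive constants $c,C$ may change from line to line. Let $Y=\langle z,v\rangle$ for a fixed vector $z$, and let $G$ be a standard Gaussian. We use three standard facts.

* **(F1)** The even moments of $Y$ are at most those of $\|z\|G$. In particular, if $\|z\|=1$, then $\mathbb E e^{Y^2/4}\le\sqrt2$, $\mathbb E|Y|\ge1/2$ and $\mathbb P(|Y|\ge1/2)\ge3/16$.
* **(F2)** For every $1$-Lipschitz $\phi$, we have $|\mathbb E\phi(Y)-\mathbb E\phi(\|z\|G)|\le C\|z\|_\infty$. This follows from the mean central limit theorem [9].
* **(F3)** A $k$-dimensional subspace of $\mathbb R^d$ meets at most $2\sum_{i<k}\binom{d-1}{i}$ open orthants (Schläfli; see [5]).

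## 3 On Optimally Balanced Voting Power

### 3.1 The Least Attainable Imbalance

**Distributional assumptions.** The stakes $S=(S_1,\dots,S_n)$ are independent, with a common density $p$ on $(0,\infty)$ that does not depend on $n$ and satisfies
$$\mathbb E S_1^2<\infty,\qquad \int p\,\log_+p<\infty. \tag{A}$$
This covers all Gamma and lognormal distributions, and Pareto distributions of index above $2$. Under (A) we rescale so that $\mathbb ES_1^2=1$.

**Theorem 1.** *Under (A), there are constants $c,C>0$, depending only on $p$, such that whp*
$$c\,n2^{-n}\ \le\ \mathrm{Opt}(S)\ \le\ \mathrm{Opt}_{1/2}(S)\ \le\ C\,n2^{-n}.$$
*The upper bound is attained by positive weights $w$ that are ordered as the stakes are, admit no tied vote, and satisfy $\|\bar w-\bar S\|_1=o(1)$.*

Since there are no ties, a quota slightly above $1/2$ gives the same game.

Earlier positive results mostly take the weights equal to the targets. They include cases of Penrose's limit theorem [15], the quota of Słomczyński and Życzkowski [18], and analyses of random weights [3, 11, 21]. The error bound that Kurz [13] conjectures for such weights is at best of order $1/n$. For small $n$, Kurz and Napel [14] found by computation that optimized games do considerably better. In the other direction, Alon and Edelman [1] showed that some concentrated targets cannot be approximated at all. Algorithms for the Chow parameters problem [6] approximate a target that is assumed feasible, so they do not settle existence.

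Up to a linear change of coordinates, the vectors $(\mathbb E_vg,\mathsf B(g))$ of weighted games are vertices of the threshold zonotope [2]. The number of vertices is $2^{n^2-n\log_2n+O(n)}$ [12]; see also [20]. That count shows that there are enough games for Theorem 1 to be possible. It does not show that their power vectors are evenly spread.

We outline the proof of the upper bound. Replace $\operatorname{sign}\langle w,v\rangle$ by $\tanh(\langle w,v\rangle/h)$. This describes a randomized rule, and convexity provides weights for which its power is exactly proportional to stake. Returning to the sign matters only at nearly tied vote profiles. For $h$ of order $n^{3/2}2^{-n}$, one expects $O(n)$ of those.

The difficulty is that the balancing weights are not independent, and might have unusually many near ties. We show that such weights have exponentially small measure (Propositions 4 and 7). We also show that the map from weights to stakes cannot enlarge this measure much while the number of near ties is close to its predicted value (Lemma 9). Lowering $h$ in small steps keeps that condition in force (Lemma 8).

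### 3.2 Deriving the Lower Bound

**Lemma 2.** *Assume (A). Let $\mathcal P_n$ be a deterministic set of at most $L_n^n$ probability vectors, where $1\le L_n\le4^n$. Then whp the $\ell_1$ distance from $\bar S$ to $\mathcal P_n$ is at least $c/L_n$, where $c$ depends only on $p$.*

*Proof.* By the law of large numbers, whp $\|S\|_1\le2n$ and $\prod_ip(S_i)\le C^n$. Fix $\beta\in\mathcal P_n$. In the coordinates $(t,\bar s_1,\dots,\bar s_{n-1})$, where $t=\|s\|_1$, the Jacobian is $t^{n-1}$. So the set of $s$ with $\|s\|_1\le2n$ and $\|\bar s-\beta\|_1\le\delta$ has volume at most
$$\frac{(2n)^n}{n}\cdot\frac{(2\delta)^{n-1}}{(n-1)!}\le(2e)^n(2\delta)^{n-1}.$$
For $\delta=c/L_n$, the failure probability is at most $o(1)+L_n(2eC)^n(2c)^{n-1}$. This tends to zero if $c$ is small. ∎

Apply (F3) to the $(n+1)$-dimensional space of affine functions on $\{-1,1\}^n$. It shows that there are at most $2(e2^n/n)^n$ weighted games. Lemma 2 with $L_n=2e2^n/n$ gives the lower bound of Theorem 1.

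### 3.3 Counting Near Ties

All constants in this subsection are absolute. Let $\Omega=\{v:v_1=1\}$, which contains one vector from each pair $\pm v$. Define
$$A_r=A_r(w)=\{v\in\Omega:|\langle w,v\rangle|\le r\},\qquad F_w(r)=\mathbb P_v(|\langle w,v\rangle|\le r)=2^{1-n}|A_r|.$$

Near ties for random coefficients have been counted by moments in number partitioning [4]. They are also central to Tikhomirov's work on singular sign matrices [19] and its sharpening by Hu, Song and Wu [10], who use moments of growing order. We prove the estimate we need directly.

Part (a) of the next lemma and its net argument are standard [16]. Part (b) is a robust form, for few vectors, of a theorem of Odlyzko [17]. The fourth-moment computation follows an idea of Friedgut, Kalai and Naor [8].

**Lemma 3.** *Let $c_0=1/300$. There is $c_1\in(0,1/20)$ such that, for $1\le k\le c_1n$, a uniformly random $n\times k$ sign matrix $V$ has both of the following properties with probability at least $1-e^{-c_1n}$.*

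*(a) $c_0\sqrt n\|z\|\le\|Vz\|\le3\sqrt n\|z\|$ for all $z\in\mathbb R^k$.*

*(b) Every sign vector other than the columns and their negatives is at distance at least $c_0$ from the column space.*

*Proof.* Each event discarded below has probability at most $e^{-cn}$ when $k/n$ is small enough. For a unit vector $z$, (F1) gives $\mathbb P(\|Vz\|>2\sqrt n)\le2^{n/2}e^{-n}$. A $1/3$-net of size at most $7^k$ gives the upper bound in (a).

We next record a net argument. Let $y$ be a row of $V$, let $\Lambda\subset\mathbb R$, and let $\mathcal Z$ lie in a ball of constant radius. Suppose that for a constant $\zeta>0$,
$$\mathbb P\big(\operatorname{dist}(\langle y,z\rangle,\Lambda)\ge\zeta\big)\ge\zeta\quad\text{for all }z\in\mathcal Z. \tag{2}$$
For fixed $z$, at least $\zeta n/2$ coordinates of $Vz$ are $\zeta$-far from $\Lambda$, except with probability $e^{-\zeta n/8}$. Moving $z$ by $\nu$ changes at most $36\nu^2n/\zeta^2$ coordinates by more than $\zeta/2$. Take a $\nu$-net of $\mathcal Z$ with $\nu^2=\zeta^3/144$. After discarding one event, every $Vz$ with $z\in\mathcal Z$ has at least $\zeta n/4$ coordinates that are $\zeta/2$-far from $\Lambda$.

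By (F1), this applies to the unit sphere with $\Lambda=\{0\}$ and $\zeta=1/6$. Hence
$$\text{every }Vz\text{ has at least }n/24\text{ coordinates of absolute value at least }\|z\|/12. \tag{3}$$
In particular $\|Vz\|\ge\sqrt n\|z\|/60$, which completes (a).

Now take $\Lambda=\{-1,1\}$, and let $\mathcal Z$ consist of all $z$ with $\|z\|\le120$ that are at distance at least $1/20$ from every $\pm e_j$. We have
$$\mathbb E(\langle y,z\rangle^2-1)^2=(\|z\|^2-1)^2+2\Big(\|z\|^4-\sum_jz_j^4\Big)\ge(\|z\|^2-1)^2+2\|z\|^2(\|z\|^2-\|z\|_\infty^2).$$
On $\mathcal Z$ this is bounded below by a positive constant, and $\mathbb E(\langle y,z\rangle^2-1)^4$ is bounded above by (F1). The Paley–Zygmund inequality gives (2). So we may assume that $V\mathcal Z$ is at distance at least $c\sqrt n$ from all sign vectors.

Suppose a sign vector $x$ satisfies $\|Vz-x\|<c_0$. Then $\|z\|\le120$ and $z\notin\mathcal Z$. After a change of sign, $z=e_j+z'$ with $\|z'\|<1/20$. The vector $d=x-Ve_j\in\{0,\pm2\}^n$ has norm at most $\sqrt n/5$, so it has at most $n/100$ nonzero coordinates.

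If $d\ne0$, then $\|Vz'\|\ge1$ and $\|z'\|\ge1/(3\sqrt n)$. By (3), $Vz'$ then has at least $n/36$ coordinates of absolute value at least $1/(36\sqrt n)$ outside the support of $d$. This gives $\|Vz-x\|=\|Vz'-d\|\ge1/216$, a contradiction. Thus $d=0$, proving (b). ∎

Call $T\subset\Omega$ *good* if the matrix with columns $T$ satisfies (a). Singletons are good, and so are subsets of good sets. For $k\le c_1n$, at most $e^{-c_1n}2^{nk}/k!$ subsets of size $k$ violate (a) or (b).

**Proposition 4.** *There are constants $c_2\in(0,1/10)$ and $K_0\ge3$ with the following property. Let $w\sim\mathcal N(\mu,\tau^2I)$, with any $\mu\in\mathbb R^n$ and $\tau>0$. Suppose that $M=2^nr/(\tau\sqrt n)$ satisfies $K_0n\le M\le2^{0.9n}$. Then, with probability at least $1-e^{-c_2n}$:*

*(a) $\big|2|A_{r/2}|-|A_r|\big|\le\big((n/M)^{1/4}+n^{-2}\big)M$;*

*(b) if $M\le n^3$, every subset of $A_r$ of size at most $c_2n/\log(M/n)$ is good.*

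*Proof.* Rescale so that $\tau=1$. Then $nr\le e^{-c_1n}$. Put
$$\psi_v=2\cdot\mathbf 1[v\in A_{r/2}]-\mathbf 1[v\in A_r],\qquad Y=\sum_{v\in\Omega}\psi_v=2|A_{r/2}|-|A_r|.$$

Suppose that the matrix of a $k$-set $T$ has least singular value at least $\sigma$. The Gaussian vector $(\langle w,v\rangle)_{v\in T}$ has density at most $(\sqrt{2\pi}\sigma)^{-k}$. The gradient of that density has norm at most $\sigma^{-1}$ times this bound. Therefore
$$\mathbb P(T\subset A_r)\le(r/\sigma)^k,\qquad \Big|\mathbb E\prod_{v\in T}\psi_v^{m_v}\Big|\le(r/\sigma)^{k+1}\quad\text{if }\min_{v\in T}m_v=1. \tag{4}$$
The second estimate holds because $\psi_v$, as a function of $\langle w,v\rangle$, is supported on $[-r,r]$ and has integral zero.

Set $\eta=c_1/10$. First suppose that $M\ge e^{\eta n/4}$. Two distinct elements of $\Omega$ have least singular value at least $1$, so (4) gives $\mathbb EY^2\le M+M^2nr$. Hence $\mathbb P(|Y|>M/n^2)\le n^4(1/M+nr)$. This proves (a), and (b) is vacuous.

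Now suppose that $M<e^{\eta n/4}$. Put $L=M/n$ and $M'=M/c_0$. Let $m$ be the largest even integer with $L^m\le e^{\eta n}$. Then
$$e^{\eta n/2}\le L^m\le e^{\eta n},\qquad m/n\le\eta/\log K_0.$$
Choose $K_0$ so large that $2m\le c_1n$ and each factor of the form $C^m$ or $(Cn/m)^{2m}$ below is at most $e^{\eta n/16}$. By (4), a good $k$-set lies in $A_r$ with probability at most $(M'2^{-n})^k$. For $k\le2m$,
$$M'^k/k!\le(eM'/2m)^{2m}\le e^{3\eta n}.$$

*Step 1: the first failure of goodness.* Call $(T,v)$ *critical* if $T$ is good, $|T|<2m$, and $T\cup\{v\}$ is not good. Let $J$ count the critical pairs with $T\cup\{v\}\subset A_r$. Fix $k=|T|\ge1$. There are two cases.

* The distance from $v$ to the span of $T$ is less than $c_0$. Then $T$ violates Lemma 3(b). Also, the span meets the open orthant of $v$, so by (F3) each $T$ admits at most $2(en/k)^k\le e^{\eta n}$ such vectors $v$. These pairs contribute at most $e^{-c_1n+4\eta n}$ to $\mathbb EJ$.
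* The distance is at least $c_0$. Since $T\cup\{v\}$ violates Lemma 3(a), there are at most $e^{-c_1n}2^{n(k+1)}/k!$ such pairs. Given $(\langle w,u\rangle)_{u\in T}$, the variable $\langle w,v\rangle$ is Gaussian with standard deviation at least $c_0$. It lies in $[-r,r]$ with probability at most $r/c_0\le2^{-n}e^{\eta n}$. The contribution is again at most $e^{-c_1n+4\eta n}$.

Summing over $k$ gives $\mathbb EJ\le e^{-5\eta n}$.

*Step 2: truncating the moment.* Let $\mathcal E$ be the event that $A_r$ has a subset $U$ of size at most $m$ that is not good. Let $Z$ be the sum of $\psi_{v^1}\cdots\psi_{v^m}$ over the $m$-tuples whose underlying set is good. Outside $\mathcal E$ we have $Y^m=Z$.

On $\mathcal E$, take any good $T_0\subset A_r$ of size at most $m$, and add the elements of $U$ one at a time. This produces a critical pair $(T,v)$ in $A_r$ with $T_0\subset T$. Thus $J\ge1$, and there are at most $4^mJ$ such sets $T_0$. Each underlies at most $m^m$ tuples, so $|Z|\le(4m)^mJ$ on $\mathcal E$. Consequently,
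$$\mathbb P(\mathcal E)\le\mathbb EJ,\qquad\mathbb E[Y^m;\mathcal E^c]\le|\mathbb EZ|+(4m)^m\,\mathbb EJ.$$

*Step 3: the good tuples.* A tuple in which every entry is repeated has at most $m/2$ distinct entries. For all other tuples, use the second estimate in (4). This yields
$$|\mathbb EZ|\le m^m\sum_{k\le m/2}\frac{M'^k}{k!}+r\,m^m\sum_{k\le m}\frac{M'^k}{k!}\le(2eM'm)^{m/2}+r(eM')^m.$$
By Markov's inequality and $m\le n$,
$$\mathbb P\big(|Y|>L^{-1/4}M,\ \mathcal E^c\big)\le C^mL^{-m/4}+C^mL^{m/4}(r+\mathbb EJ)\le e^{-\eta n/16}+2e^{-4\eta n}.$$
Together with the bound on $\mathbb P(\mathcal E)$, this proves (a) for small $c_2$. Part (b) holds outside $\mathcal E$, since $m\ge\eta n/(2\log L)$. ∎

### 3.4 Constructing the Weights

Fix $\varepsilon=c_2/20$, and put $\kappa=\sqrt{2/(\pi n)}$. For $\|w\|^2=n$ and small $r$, the normal approximation predicts $F_w(r)\approx\kappa r$. From now on, constants may depend on $p$.

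#### Typical stakes

**Lemma 5.** *There are $\tau\in(0,1)$ and a density $q$ on $\mathbb R$ that is a mixture of Gaussians of variance $\tau^2$ and satisfies*
$$\mathbb E\log\frac{p(S_1)}{q(S_1)}\le2\varepsilon,\qquad|(\log q)'(y)|\le C(1+|y|).$$

*Proof.* Let $p_\tau$ be $p$ conditioned on $(0,1/\tau)$, and set
$$q_\tau=(1-\varepsilon)\,p_\tau*\mathcal N(0,\tau^2)+\varepsilon\,\mathcal N(0,1).$$
This is a mixture of the required kind, because $\tau<1$. The derivative bound holds for each Gaussian in the displayed mixture, uniformly for fixed $\tau$, and hence for $q_\tau$.

As $\tau\to0$, the convolution tends to $p$ almost everywhere. Moreover $\log(p/q_\tau)\le\log_+p+y^2/2+C$, which is $p$-integrable by (A). Fatou's lemma gives $\limsup_{\tau\to0}\int p\log(p/q_\tau)\le-\log(1-\varepsilon)<2\varepsilon$. Take $\tau$ small. ∎

Put $R_0=2/\tau$. Define, by continuity at $\xi=0$,
$$\chi_s(\xi)=\frac1n\sum_i\frac{\sin^2(s_i\xi)}{\xi^2},\qquad\chi(\xi)=\mathbb E\frac{\sin^2(S_1\xi)}{\xi^2}.$$
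Let $\mathcal T$ be the set of stake profiles satisfying:

* **(T1)** $\big|\|s\|^2/n-1\big|\le\delta_n$, $\ \|s\|_\infty\le\delta_n\sqrt n$, and $\|s\|_1\ge n\,\mathbb ES_1/2$;
* **(T2)** $|\chi_s-\chi|\le\delta_n$ on $[-R_0,R_0]$;
* **(T3)** $\prod_ip(s_i)\le e^{3\varepsilon n}\prod_iq(s_i)$.

If $\delta_n\to0$ slowly enough, then $S\in\mathcal T$ whp. This follows from finite variance, Lemma 5 and the law of large numbers. For (T2) we use its uniform version: the summands are continuous in $\xi$ and dominated by $S_i^2$. All $o(\cdot)$ terms below are uniform over $\mathcal T$.

#### A perfectly balanced randomized rule

Randomized rules are known to allow exact proportionality [7], and bounded relaxations of threshold functions appear in [6]. We use the logistic relaxation. Let
$$H(u)=\mathbb E_v\log(2\cosh\langle u,v\rangle),\qquad\Psi=\tfrac\pi4H^2.$$
Then $0\le H(u)-\mathbb E_v|\langle u,v\rangle|\le\log2$, and
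$$\nabla H=\mathbb E_v[v\tanh\langle u,v\rangle],\qquad\nabla^2H=\mathbb E_v[vv^{\mathsf T}\operatorname{sech}^2\langle u,v\rangle].$$
The function $\Psi$ has positive definite Hessian and grows quadratically. So $\nabla\Psi$ is a diffeomorphism of $\mathbb R^n$. For $h>0$, define
$$w_h(s)=\arg\max_w\big\{\langle s,w\rangle-h^2\Psi(w/h)\big\}=h\,(\nabla\Psi)^{-1}(s/h). \tag{5}$$
For $w=w_h(s)$, the first-order condition reads
$$\mathbb E_v\big[v\tanh(\langle w,v\rangle/h)\big]=\frac{2}{\pi hH(w/h)}\,s. \tag{6}$$
Since $\tanh$ is strictly increasing, coordinate $i$ on the left has the sign of $w_i$. Likewise, the difference of coordinates $i$ and $j$ has the sign of $w_i-w_j$. So the weights are positive and ordered as the stakes are.

**Lemma 6.** *Uniformly for $s\in\mathcal T$ and $0<h\le n^{1/4}$, the vector $w=w_h(s)$ satisfies*
$$\|w-s\|=o(\sqrt n),\qquad hH(w/h)=(1+o(1))\sqrt{2n/\pi}.$$

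*Proof.* Divide $s$, $w$ and $h$ by $\sqrt n$, which preserves (5). Now $\|s\|=1+o(1)$ and $\|s\|_\infty\le\delta_n$, and $hH(x/h)=\mathbb E_v|\langle x,v\rangle|+o(1)$ uniformly in $x$. Comparing the objective at $w$ and at $0$ gives $\|w\|\le6$, by (F1).

Write $w=y+z$, where $y$ keeps the coordinates of absolute value above $\sqrt{\delta_n}$. Then $\|y\|_1\le36/\sqrt{\delta_n}$, so $\langle s,y\rangle=o(1)$. Put $Y=\langle y,v\rangle$. By (F2) and symmetry,
$$\mathbb E_v|\langle w,v\rangle|=\mathbb E\max\{|Y|,\|z\||G|\}+o(1)=\sqrt{2/\pi}\,\|z\|+d+o(1),$$
where $d=\mathbb E(|Y|-\|z\||G|)_+$. The event that $|Y|\ge\|y\|/2$ and $6|G|\le\|y\|/4$ has probability at least $c\|y\|$. Hence $d\ge c\|y\|^2$.

The objective at $w$ is therefore at most
$$\tfrac12\|s\|^2-\tfrac12\|s-z\|^2-\tfrac\pi4d^2+o(1).$$
At $s$ it equals $\frac12\|s\|^2+o(1)$, by (F2). Since $w$ is the maximizer, $\|s-z\|$, $d$ and $\|y\|$ are all $o(1)$. Both claims follow. ∎

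Let $\mathcal W=\{w_h(s):s\in\mathcal T,\ 0<h\le n^{1/4}\}$.

**Proposition 7.** *There are a constant $K$ and a Borel set $\mathcal B\subset\mathbb R^n$ with $q^{\otimes n}(\mathcal B)\le e^{-10\varepsilon n}$ such that, for $r_0=Kn^{3/2}2^{-n}$ and every $w\in\mathcal W$:*

*(a) $F_w(r)\le(1+\varepsilon/2)\kappa r$ for all $r\ge\log n$;*

*(b) if $w\notin\mathcal B$, the same bound holds for all $r\ge r_0$;*

*(c) if $w\notin\mathcal B$, then $\big\|\sum_{v\in A_{\ell r_0}}a_vv\big\|\le C\ell^2n$ for all integers $1\le\ell\le n^{3/2}$ and all $a_v\in[-1,1]$.*

*Proof.* Let $\varphi(\xi)=\prod_i\cos(w_i\xi)$ and $I(R)=\int_{-R}^R|\varphi|$. Let $U$ be independent of $v$, with characteristic function $(1-|\xi|/R)_+$. Then $\mathbb P(|U|>t)\le2/(Rt)$, and $\langle w,v\rangle+U$ has density at most $I(R)/2\pi$. Hence
$$F_w(r)\Big(1-\frac2{Rt}\Big)\le\frac{r+t}\pi I(R).$$
Taking $t=\sqrt{r/R}$ gives
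$$F_w(r)\le(1+o(1))\,rI(R)/\pi\quad\text{as }rR\to\infty. \tag{7}$$

(a) We have $|\varphi(\xi)|\le\exp(-n\xi^2\chi_w(\xi)/2)$ and $|\sqrt{\chi_w}-\sqrt{\chi_s}|\le\|w-s\|/\sqrt n$. By (T2) and Lemma 6, $\chi_w=\chi+o(1)$ on $[-R_0,R_0]$. The function $\chi$ is continuous, has $\chi(0)=1$, and is positive because $S_1$ has a density. Laplace's method gives $I(R_0)\le(1+o(1))\sqrt{2\pi/n}$. Now apply (7).

(b) Put $R_1=2^{n/5}$ and $r_1=2^{-n/8}$, and let $K\ge K_0$. Define $\mathcal B$ as the set of $w\in\mathbb R^n$ for which one of the following occurs:

* $I(R_1)-I(R_0)>1/n$;
* a conclusion of Proposition 4 fails at a radius $r=r_02^{j/n}\le2r_1$, for an integer $j\ge0$;
* a conclusion of Proposition 4 fails at a radius $r=\ell r_0$, for an integer $1\le\ell\le n^{3/2}$.

The measure $q^{\otimes n}$ is a mixture of the measures $\mathcal N(\mu,\tau^2I)$. For $|\xi|\ge R_0$ it gives $\mathbb E\cos^2(w_i\xi)\le(1+e^{-8})/2$, so $\mathbb E|\varphi(\xi)|\le2^{-0.49n}$. The first event thus has probability at most $2n2^{-0.29n}$. The others involve $O(n^2)$ radii, all in the range of Proposition 4. As $c_2=20\varepsilon$, we obtain $q^{\otimes n}(\mathcal B)\le e^{-10\varepsilon n}$.

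Let $w\in\mathcal W\setminus\mathcal B$. By (7) with $R=R_1$, we have $F_w(r)\le(1+o(1))\kappa r$ for $r\ge r_1$. At each radius $r=r_02^{j/n}\le2r_1$, Proposition 4(a) gives
$$\frac{F_w(r/2)}{r/2}\le\frac{F_w(r)}r+\frac2{\tau\sqrt n}\Big[\Big(\frac{r_0}{Kr}\Big)^{1/4}+n^{-2}\Big].$$
Any such radius below $r_1$ reaches $[r_1,2r_1)$ after at most $n$ doublings. Summing along them gives
$$\frac{F_w(r)}r\le(1+o(1))\kappa+\frac2{\tau\sqrt n}\big(7K^{-1/4}+n^{-1}\big).$$
Choose $K$ so that the right side is at most $(1+\varepsilon/4)\kappa$. Monotonicity of $F_w$ extends the bound to intermediate radii, at the cost of a factor $2^{1/n}$.

(c) By (b), $|A_{\ell r_0}|\le K\ell n$. By Proposition 4(b), its subsets of size at most $c_2n/\log(K\ell/\tau)$ are good. So it splits into at most $C\ell^2$ good sets. Each has at most $n$ elements and contributes a vector of norm at most $3n$. ∎

### 3.5 From Random Weights to Random Stakes

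We measure near ties, relative to the normal prediction, by
$$\rho(u)=\mathbb E_v\operatorname{sech}^2\langle u,v\rangle,\qquad D_h(s)=\frac{\rho(w_h(s)/h)}{\kappa h}.$$
Suppose that $w=w_h(s)$ satisfies $F_w(r)\le(1+\varepsilon/2)\kappa r$ for all $r\ge r_*$. Then $F_w(r)\le(1+\varepsilon/2)\kappa(r+r_*)$ for every $r$, and
$$\rho(w/h)=\int_0^\infty F_w(ht)\,(-\operatorname{sech}^2)'(t)\,dt\le(1+\varepsilon/2)\kappa(h+r_*).$$
In this situation, therefore,
$$D_h(s)\le1+\varepsilon\quad\text{provided that }h\ge4r_*/\varepsilon. \tag{8}$$

**Lemma 8.** *Let $s\in\mathcal T$ and $2^{-n}\le h'\le h\le n^{1/4}$, with $h/h'\le1+n^{-2}$. If $D_h(s)\le1+\varepsilon$, then $D_{h'}(s)\le1+2\varepsilon$.*

*Proof.* Regard $u=w_h(s)/h$ as a function of $t=\log(1/h)$. Differentiating $\nabla\Psi(u)=e^ts$ gives $\nabla^2\Psi\,\dot u=\nabla\Psi$. Equivalently,
$$\nabla^2H\,\dot u=\lambda\nabla H,\qquad\lambda=1-\langle\nabla H,\dot u\rangle/H.$$
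Let $Q(z)=\langle z,\nabla^2H\,z\rangle$. Then $Q(\dot u)=\lambda(1-\lambda)H$, so $0\le\lambda\le1$ and $Q(\dot u)\le\lambda H$.

The inequality $y\tanh y\ge\log(2\cosh y)-\log2$ and Lemma 6 give $\langle\nabla H,u\rangle\ge H-\log2\ge H/2$. By Cauchy–Schwarz,
$$\lambda H/2\le\langle u,\nabla^2H\,\dot u\rangle\le\sqrt{Q(u)\,\lambda H}.$$
Thus $Q(\dot u)\le\lambda H\le4Q(u)$. Since $|(\operatorname{sech}^2)'|\le2\operatorname{sech}^2$, Cauchy–Schwarz also gives
$$|\dot\rho|\le2\sqrt{\rho\,Q(\dot u)}\le4\sqrt{\rho\,Q(u)}.$$

Splitting at $|\langle u,v\rangle|=n$ shows that $Q(u)\le n^2\rho+4n^2e^{-2n}$. Wherever $D\ge1$, we have $\rho\ge\kappa2^{-n}\ge4e^{-2n}$, and so $|\dot\rho|\le6n\rho$. Hence $\log D$ grows at rate at most $6n+1$ while $D\ge1$. The interval of $t$ has length at most $n^{-2}$, and the claim follows. ∎

**Lemma 9.** *For each deterministic $h\in(0,n^{1/4}]$,*
$$\mathbb P\big(S\in\mathcal T,\ D_h(S)\le1+2\varepsilon,\ w_h(S)\in\mathcal B\big)\le e^{-3\varepsilon n}.$$

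*Proof.* Change variables by $s=h\nabla\Psi(w/h)$. The Jacobian matrix is $\nabla^2\Psi(w/h)$, which is positive definite. Bessel's inequality gives $\|\nabla H\|\le1$. On the event in question, Lemma 6 shows that the trace is
$$\tfrac\pi2\big(nH\rho+\|\nabla H\|^2\big)\le(1+o(1))\,nD_h(s)+\tfrac\pi2\le(1+3\varepsilon)n.$$
By the arithmetic–geometric mean inequality, the determinant is at most $e^{3\varepsilon n}$.

Lemmas 5 and 6 give
$$\sum_i|\log q(s_i)-\log q(w_i)|\le C\big(\sqrt n+\|s\|+\|w\|\big)\|w-s\|=o(n).$$
With (T3), this yields $\prod_ip(s_i)\le e^{4\varepsilon n}\prod_iq(w_i)$. The probability is therefore at most $e^{7\varepsilon n}q^{\otimes n}(\mathcal B)\le e^{-3\varepsilon n}$. ∎

*Proof of Theorem 1.* The lower bound was proved in Section 3.2. For the upper bound, put $h_*=4r_0/\varepsilon$. Choose a decreasing sequence of $O(n^3)$ values $h_j$ from $h_0=n^{1/4}$ to $h_*$, with consecutive ratios at most $1+n^{-2}$. Whp $S\in\mathcal T$ and the event of Lemma 9 occurs at none of these values. Assume this.

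Proposition 7(a) and (8) give $D_{h_0}(S)\le1+\varepsilon$. Suppose that $D_{h_j}(S)\le1+\varepsilon$. Lemma 8 gives $D_{h_{j+1}}(S)\le1+2\varepsilon$, and hence $w_{h_{j+1}}(S)\notin\mathcal B$. Proposition 7(b) and (8) then restore the bound $D_{h_{j+1}}(S)\le1+\varepsilon$. By induction,
$$w:=w_{h_*}(S)\in\mathcal W\setminus\mathcal B.$$

The random vector $w_{h_*}(S)$ has a density, so almost surely no vote is tied. Thus $g(v)=\operatorname{sign}\langle w,v\rangle$ is a weighted game with quota $1/2$. Let $b$ be the vector in (6) at $h=h_*$. Then $\bar b=\bar S$, and $\|b\|_1\ge c\sqrt n$ by Lemma 6 and (T1). Moreover,
$$\mathsf B(g)-b=2^{1-n}\sum_{v\in\Omega}a_vv,\qquad a_v=\operatorname{sign}\langle w,v\rangle-\tanh(\langle w,v\rangle/h_*).$$
On $A_{\ell r_0}\setminus A_{(\ell-1)r_0}$ we have $|a_v|\le2e^{-\varepsilon(\ell-1)/2}$. Apply Proposition 7(c) to the shells with $\ell\le n^{3/2}$, and the triangle inequality to the rest:
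$$\Big\|\sum_{v\in\Omega}a_vv\Big\|\le Cn\sum_{\ell\ge1}\ell^2e^{-\varepsilon(\ell-1)/2}+2^n\sqrt n\,e^{-\varepsilon(n^{3/2}-1)/2}\le Cn.$$
Therefore $\|\mathsf B(g)-b\|_1\le Cn^{3/2}2^{-n}$, and (1) gives
$$\|\beta(g)-\bar S\|_1\le Cn2^{-n}.$$
Positivity and order were noted after (6). Finally, Lemma 6, (T1) and (1) give $\|\bar w-\bar S\|_1=o(1)$. ∎

### 3.6 Gamma Stakes: A Special Case

The experiments in [21] evaluate a rule by the variance, across voters, of the power-stake ratios. Theorem 1 determines the best value of this quantity up to a polynomial factor. Our statement holds whp; we make no claim about the expectation over stake profiles.

**Corollary 10.** *For Gamma stakes of any fixed shape $\alpha>0$, whp some weighted majority game gives every voter a power-stake ratio within $n^{3+1/\alpha}2^{-n}$ of $1$. Whp the least variance of the ratios over all weighted games lies between $cn^24^{-n}$ and $n^{6+2/\alpha}4^{-n}$.*

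*Proof.* Since $\mathbb P(S_1\le t)\le Ct^\alpha$, whp $\min_i\bar S_i\ge n^{-3/2-1/\alpha}/2$. Theorem 1 gives both upper bounds.

Conversely, let the ratios $R_i$ of a weighted game have mean $m$ and variance $\sigma^2$. Since $\sum_i\bar S_iR_i=1$, its imbalance is at most
$$2\sum_i\bar S_i|R_i-m|\le2\sqrt n\,\|\bar S\|\,\sigma.$$
By (T1) this is at most $C\sigma$ whp. Apply the lower bound of Theorem 1. ∎

## 4 Other Rules, Other Quotas, and Whales

### 4.1 Leaving Weighted Majority

Dropping weightedness can improve on Theorem 1 by at most a factor of order $\sqrt n$. Under Gamma stakes, fixing any other quota loses a superpolynomial factor.

**Theorem 11.**

*(a) Under (A), whp every simple game has imbalance at least $c\sqrt n\,2^{-n}$.*

*(b) For Gamma stakes of fixed shape and a fixed quota $\theta\ne1/2$, there is $c>0$ such that whp $\mathrm{Opt}_\theta(S)\ge2^{-n}\exp(cn/\log^2n)$.*

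*Proof.* If $\|\mathsf B(g)\|\le t$, then $2^{n-1}\mathsf B(g)$ is a nonnegative integer vector with sum at most $2^n\sqrt n\,t$. The number of such vectors is at most $L^n$, where
$$L=e\big(1+2^nt/\sqrt n\big). \tag{9}$$
Bessel's inequality allows $t=1$ for every game, so Lemma 2 gives (a).

For (b), let $g$ have weights $w$ and quota $\theta$. Put $W=\{v:g(v)=1\}$ if $\theta>1/2$, and $W=\{v:g(-v)=-1\}$ otherwise. Let $\mu=\mathbb P_v(W)$ and $z=\mathbb E_v[v\mid W]$. In both cases $\mathsf B(g)=2\mu z$.

On $W$ we have $\langle w,v\rangle\ge|2\theta-1|\,\|w\|_1$, so $\|z\|_\infty\ge|2\theta-1|$. Jensen's inequality gives $\mu e^{\|z\|^2}\le\mathbb E_ve^{\langle z,v\rangle}\le e^{\|z\|^2/2}$. Hence
$$\|\mathsf B(g)\|\le2\|z\|e^{-\|z\|^2/2}.$$

Whp $\|\bar S\|_\infty\le C\log n/n$. We may assume that the imbalance of $g$ is at most $1/n$, so $\|\beta(g)\|_\infty\le C\log n/n$ too. Since $z$ is proportional to $\beta(g)$ and $\|\beta(g)\|\ge n^{-1/2}$, we get $\|z\|\ge c\sqrt n/\log n$. Thus $\|\mathsf B(g)\|\le t:=\exp(-cn/\log^2n)$. Apply Lemma 2 and (9) to the family of all games satisfying this bound. ∎

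### 4.2 Heavy Tails

Let the stakes be independent Pareto variables, with $\mathbb P(S_1>t)=t^{-\gamma}$ for $t\ge1$. Theorem 1 applies when $\gamma>2$. Its conclusion fails for every $\gamma<2$. This includes $1<\gamma<2$, where the largest stake share tends to zero.

**Theorem 12.** *For independent Pareto stakes of index $0<\gamma<2$,*
$$\liminf_{n\to\infty}\ \mathbb P\Big(\mathrm{Opt}(S)\ge\frac1{100\sqrt n}\Big)>0.$$

We use the rounding argument of Alon and Edelman [1]. For weighted games it needs the small voters to be negligible only in Euclidean norm, so they may still hold almost all of the stake.

*Proof.* Let $g$ be weighted, and put $t=\|(\mathsf B_i(g))_{i\ge3}\|$. Fixing $(v_1,v_2)$ gives four threshold functions $g_1,\dots,g_4$ of the other votes, possibly constant. Their Banzhaf vectors are nonnegative and average to $(\mathsf B_i(g))_{i\ge3}$. So $\|\mathsf B(g_j)\|\le4t$.

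Let $\mu_j\le1/2$ be the probability of the rarer outcome of $g_j$. If $\mu_j>0$, this outcome is a tail event of $Y=\langle u,v\rangle$, where $u$ is the unit vector along the remaining weights. By symmetry, $Y$ has constant sign on that event, and the conditional mean of $|Y|$ there is at least $\mathbb E|Y|\ge1/2$. Hence
$$\mu_j\le\mathbb E[Yg_j]\le\|\mathsf B(g_j)\|\le4t.$$

Replace each $g_j$ by its more likely value, breaking ties towards $1$. This gives a monotone function of $(v_1,v_2)$, and it changes $\mathsf B_1$ and $\mathsf B_2$ by at most $8t$ each. Such a function has Banzhaf vector $(0,0)$, $(1,0)$, $(0,1)$ or $(1/2,1/2)$. After normalizing, every weighted game therefore satisfies
$$\min\{\beta_1,\beta_2,|\beta_1-\beta_2|\}\le16\,\|(\beta_i)_{i\ge3}\|. \tag{10}$$

Suppose that $s_2/s_1\in[1/3,2/3]$ and $\|(s_i)_{i\ge3}\|\le s_1/100$. If $g$ has imbalance $\delta$, then (10) gives $\bar s_1/3-\delta\le16(\bar s_1/100+\delta)$. Thus $\delta\ge\bar s_1/100$.

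It remains to find two such voters. Put $x=An^{1/\gamma}$ for a large constant $A$. For an ordered pair $i\ne j$, consider the event
$$S_i\in[5x,6x],\qquad S_j\in[2x,3x],\qquad\sum_{k\ne i,j}S_k^2\le(x/20)^2.$$
The first two conditions have probability $c_A/n^2$, with $c_A>0$. With $y=x/20$, the third fails with probability at most
$$n\,\mathbb E\min\{S_1^2,y^2\}/y^2\le\frac{2ny^{-\gamma}}{2-\gamma}\le\frac12$$
if $A$ is large. These $n(n-1)$ events are disjoint, so their union has probability bounded away from zero. On each of them the preceding paragraph applies to voters $i$ and $j$, and
$$\bar S_i\ge\frac5{9+\sqrt n/20}\ge\frac1{\sqrt n}.\qquad∎$$

## 5 Conclusions

For independent stakes from a density with finite variance and finite entropy, the impossibility of perfect balance typically costs only $\Theta(n2^{-n})$. Imbalance of larger order is due to the choice of weights and quota, and a vanishing correction to the weights at the majority quota removes it. Within the Pareto family, this conclusion holds above tail index $2$ and fails below it.

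Three questions remain open. The program (5) has exponentially many terms, and we do not know what accuracy is attainable in polynomial time. We have not analyzed whether the corrected weights reward wallet splitting. Finally, our results leave open the Pareto index $\gamma=2$, and they do not determine the limiting probability of large imbalance when $\gamma<2$.
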